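# Unbalanced Density Control under Output Feedback: Global Solutions and the Limits of Gaussian Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbalanced density control (UDC) optimizes the initial measure of a linear system together with its controller, under Kullback–Leibler penalties at both endpoints. For Gaussian references and state feedback, Nakashima, Ganguly and Kashima proved that Gaussian designs are optimal. We ask what happens when the controller sees only an output, so that the initial measure can be shaped to inform it. For noise-free outputs of a controllable system, we show that one log-determinant program gives the optimal value in every dimension, although Gaussian designs can be strictly suboptimal and an optimizer need not exist. For noisy outputs, the same program decides whether a Gaussian design is optimal. This holds for every scalar plant that must contract its distribution, and in higher dimension under a covariance condition. Finally, in the one-step scalar problem with small noise, let $\kappa$ be the ratio of noise variance to target variance. Gaussian designs are optimal exactly when $\kappa\le2$, and asymptotically optimal exactly when $\kappa\le1+\mathrm e$.

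## 1. Introduction

Unbalanced optimal transport (UOT) compares measures of different masses by replacing marginal constraints with Kullback–Leibler (KL) penalties [LMS18]. For Gaussian references it has explicit Gaussian solutions [JMPC20, YZ26]. Nakashima, Ganguly and Kashima [NGK26] introduced a version for linear systems, which informally reads

$$
\inf_{\pi_1,\ \text{policy}}\ \text{control energy}+\gamma\,\mathrm{KL}(\pi_1\|\alpha)+\gamma\,\mathrm{KL}(\pi_T\|\beta).
$$

They proved a *Gaussian reduction*: a Gaussian initial measure and an affine-Gaussian policy are always optimal. They then computed the optimum by semidefinite programming.

### 1.1. Motivations

These results let the controller see the whole state. In covariance steering, output feedback is handled with a Kalman filter [CGP15], because the initial law is a prescribed Gaussian. In UDC the initial law is a decision variable. The designer can pay a KL penalty to arrange the population so that its outputs are easier to interpret. Replacing that population by a Gaussian with the same moments, as in [NGK26], destroys the arrangement.

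The closest known phenomenon is signaling in Witsenhausen's problem [Wit68, MS99]. Lu and Li [LL26] recently determined when linear policies solve that scalar two-stage problem. There, reshaping the state has a quadratic price and the terminal cost is quadratic. Here both endpoint costs involve entropy, and observations arrive over many steps. In estimation theory, [FDZP18] asserts that a Gaussian minimizes the mean-square error over a KL ball around a Gaussian prior. We will see that this is true only for small radii.

### 1.2. Natural questions

> **(Q-a)** Does the Gaussian reduction survive output feedback?
>
> **(Q-b)** Can the problem be solved globally even when it does not?
>
> **(Q-c)** Can one decide exactly when a Gaussian design is optimal?
>
> **(Q-d)** How much mass is lost by using a Gaussian design?

The answer to (Q-a) is no, with or without sensor noise. We answer (Q-b) for noise-free outputs, (Q-c) for noise-free outputs and two classes of noisy problems, and (Q-d) in a small-noise limit.

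### 1.3. Contributions

1. **Global solution for noise-free outputs.** A convex program gives the exact value over all initial measures and all nonlinear policies, including when the Gaussian reduction fails (Theorem 1).
2. **An exact test for noisy outputs.** Under either of two contraction hypotheses, the reduction holds if and only if the Riccati constraints of that program are tight (Theorem 2). Otherwise a mixture of two Gaussians beats every Gaussian design.
3. **Two sharp thresholds.** We obtain the constants $2$ and $1+\mathrm e$. For large $\kappa$, Gaussian designs transport exponentially little mass, while the optimal mass is $\kappa^{-1/4+o(1)}$ (Theorem 3).

Several ingredients have precedents. Log-determinant programs in filtering error covariances appear in minimum-information LQG control [TMM18, STKH21]. A tail modification with a threshold detector gives the necessary condition in [LL26]. Lattice signaling appears in [MS99], and periodic perturbations under a Gaussian envelope in [ZFGW26].

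**Organization.** Section 2 states the problem. Section 3 introduces the convex program and treats noise-free outputs. Sections 4 and 5 treat noisy outputs, and Section 6 gives closed-form examples.

## 2. Problem formulation

**Notation.** We write $\|x\|_M^2=x^\top Mx$ and

$$\mathrm{KL}(\pi\|\alpha)=\int\log\frac{d\pi}{d\alpha}\,d\pi-\pi(\mathbb R^d)+\alpha(\mathbb R^d).$$

For a random vector $x\in\mathbb R^n$ with differential entropy $h(x)$, put $\bar h(x)=2h(x)-n\log(2\pi\mathrm e)$. Then $\bar h(x)\le\log\det\operatorname{Cov}x$. When both sides are finite, equality holds exactly for Gaussians.

**Reference measures.** Let $\alpha=c_\alpha\bar\alpha$ and $\beta=c_\beta\bar\beta$, where $\bar\alpha=\mathcal N(m_\alpha,\Sigma_\alpha)$ and $\bar\beta=\mathcal N(m_\beta,\Sigma_\beta)$ are nondegenerate and $c_\alpha,c_\beta>0$.

### 2.1. Dynamical formulation

For $t=1,\dots,T-1$, consider

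$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+w_t,$$

with $x_t\in\mathbb R^d$ and $A$ nonsingular. The $w_t\sim\mathcal N(0,N)$ are independent, and either $N=0$ or $N\succ0$.

A *design* consists of a law $\mu_1$ for $x_1$ and Borel policies $u_t=\varphi_t(y_1,\dots,y_t,\omega)$. The seed $\omega$, the state $x_1$ and the noises are independent, and $x_1,u_t$ are square integrable. The design is *Gaussian* if $x_1,\omega$ are Gaussian and every $\varphi_t$ is affine. Let $\mu_T$ be the law of $x_T$.

> **Problem 1 (Output-feedback UDC).** Given $\gamma>0$, minimize over masses $c>0$ and designs
> $$c\sum_{t=1}^{T-1}\mathbb E\|u_t\|^2+\gamma\,\mathrm{KL}(c\mu_1\|\alpha)+\gamma\,\mathrm{KL}(c\mu_T\|\beta).$$

### 2.2. Elementary reductions

Put $r=2/\gamma$ and

$$F=r\sum_t\mathbb E\|u_t\|^2+2\,\mathrm{KL}(\mu_1\|\bar\alpha)+2\,\mathrm{KL}(\mu_T\|\bar\beta).$$

As in [NGK26], the best mass for a given design is

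$$c=\sqrt{c_\alpha c_\beta}\;\mathrm e^{-F/4},\tag{1}$$

and the resulting cost is $\gamma(c_\alpha+c_\beta-2c)$. Let $F^*$ and $F^G$ be the infima of $F$ over all designs and over Gaussian designs. The Gaussian reduction is the statement $F^*=F^G$.

Translating $x_1$ and the $u_t$ by constants preserves both classes. The means therefore contribute the same deterministic quadratic problem to $F^*$ and $F^G$. We take $m_\alpha=m_\beta=0$ from now on. Centered designs then suffice, and

$$F=r\sum_t\mathbb E\|u_t\|^2+\mathbb E\|x_1\|^2_{\Sigma_\alpha^{-1}}+\mathbb E\|x_T\|^2_{\Sigma_\beta^{-1}}-\bar h(x_1)-\bar h(x_T)+L,\tag{2}$$

where $L=\log\det\Sigma_\alpha+\log\det\Sigma_\beta-2d$.

The controller can subtract the effect of its past inputs from $y_t$. We may thus regard $u_t$ as a function of $(z_1,\dots,z_t,\omega)$, where

$$z_t=C_tx_1+w_t,\qquad C_t=CA^{t-1}.$$

## 3. Global solutions by convex optimization

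### 3.1. A convex relaxation

For $D\succeq0$ define the Riccati map

$$\mathcal R_t(D)=D-DC_t^\top(C_tDC_t^\top+N)^\dagger C_tD.$$

It is the least of the matrices $(I-JC_t)D(I-JC_t)^\top+JNJ^\top$ over gains $J$. Hence it is monotone and concave.

Our variables are $\Sigma_t,S_t,Y_t,D_t$, with $D_0=\Sigma_1$. For $t=1,\dots,T-1$ we impose

$$
\begin{gathered}
\Sigma_{t+1}=A\Sigma_tA^\top+BS_tA^\top+AS_t^\top B^\top+BY_tB^\top,\\
\begin{bmatrix}\Sigma_t-A^{t-1}D_t(A^{t-1})^\top&S_t^\top\\ S_t&Y_t\end{bmatrix}\succeq0,\qquad 0\preceq D_t\preceq\mathcal R_t(D_{t-1}).
\end{gathered}\tag{3}
$$

The last constraint is a linear matrix inequality by Schur complements. Call a feasible point *tight* if $D_t=\mathcal R_t(D_{t-1})$ for every $t$.

For $N\succ0$, set

$$\Psi=\log\det D_{T-1}+\sum_{t=1}^{T-1}\log\det\big(I+N^{-1}C_tD_{t-1}C_t^\top\big).$$

For $N=0$, let $\mathcal K_0=\mathbb R^d$, $\mathcal K_t=\mathcal K_{t-1}\cap\ker C_t$ for $t<T$, and $\mathcal K_T=\{0\}$. Let the columns of $V_t$ be an orthonormal basis of $\mathcal K_{t-1}\cap\mathcal K_t^\perp$. Omitting empty blocks, set

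$$\Psi=\sum_{t=1}^T\log\det(V_t^\top D_{t-1}V_t).$$

In both cases $\Psi$ is concave and increasing in the $D_t$. The relaxation is

$$F^R=\min_{(3)}f,\qquad f=r\sum_t\operatorname{tr}Y_t+\operatorname{tr}(\Sigma_\alpha^{-1}\Sigma_1)+\operatorname{tr}(\Sigma_\beta^{-1}\Sigma_T)-\Psi-\log\det\Sigma_T+L.\tag{R}$$

For $C=I$ and $N=0$, this is the program of [NGK26], and every feasible point is tight.

**Lemma 1 (Realization).** *Fix a feasible point and put $D_T=0$. Let $g_t\sim\mathcal N(0,D_{t-1}-D_t)$, $1\le t\le T$, be independent, and let $x_1=\sum_tg_t$. There are controls $u_t$, linear in $g_1,\dots,g_t$ and an independent Gaussian seed, such that $\operatorname{Cov}x_t=\Sigma_t$, $\operatorname{Cov}(u_t,x_t)=S_t$ and $\operatorname{Cov}u_t=Y_t$.*

*Proof.* Argue by induction. The vector $\hat x_t=x_t-A^{t-1}\sum_{j>t}g_j$ is linear in $g_1,\dots,g_t$ and the seed. Its covariance is therefore $\hat\Sigma_t=\Sigma_t-A^{t-1}D_t(A^{t-1})^\top$. Take $u_t=S_t\hat\Sigma_t^\dagger\hat x_t+\omega_t$, with a fresh $\omega_t\sim\mathcal N(0,Y_t-S_t\hat\Sigma_t^\dagger S_t^\top)$. By (3), this is well defined and has the required moments. ∎

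**Proposition 1 (Lower bound and existence).** *The minimum in (R) is attained, and $F^R\le F^*\le F^G$. The value $F^G$ is attained and equals the minimum of $f$ over tight points.*

*Proof.* Take a centered design with $F<\infty$, and let $\Sigma_t,S_t,Y_t$ be its second moments. Put $e_t=x_1-\mathbb E[x_1\mid z_1,\dots,z_t]$ and $D_t=\operatorname{Cov}e_t$. Both $x_t-A^{t-1}e_t$ and $u_t$ are functions of $(z_1,\dots,z_t,\omega)$, so they are uncorrelated with $e_t$. This gives the block inequality in (3). The conditional mean is at least as accurate as linear regression of $e_{t-1}$ on the innovation $C_te_{t-1}+w_t$. Hence $D_t\preceq\mathcal R_t(D_{t-1})$.

For $N\succ0$, the chain rule gives

$$
\begin{aligned}
h(x_1)+\sum_th(w_t)&=\sum_th(z_t\mid z_{<t})+h(x_1\mid z_{<T})\\
&\le\sum_th(C_te_{t-1}+w_t)+h(e_{T-1}).
\end{aligned}
$$

For $N=0$, knowing $z_{<t}$ is equivalent to knowing $(V_j^\top x_1)_{j<t}$, so

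$$h(x_1)=\sum_th(V_t^\top x_1\mid z_{<t})\le\sum_th(V_t^\top e_{t-1}).$$

In either case the Gaussian entropy bound yields

$$\bar h(x_1)\le\Psi.\tag{4}$$

Thus $f\le F$ by (2). For a Gaussian design, the point is tight and $f=F$.

In particular, $\Psi=\log\det D_0$ along a tight sequence with $D_0\succ0$. Compare any feasible point with the tight sequence started at $D_0+\varepsilon I$, and let $\varepsilon\downarrow0$. This gives $\Psi\le\log\det D_0$.

Consequently, on a sublevel set of $f$, the $Y_t$ are bounded and $\Sigma_1,\Sigma_T$ lie in compact sets of positive definite matrices. The constraints bound the other variables. Since $f$ is lower semicontinuous, the sublevel set is compact. Its tight points form a closed subset, because Gaussian conditional covariances depend continuously on $\Sigma_1\succ0$. Zero control gives a tight point with finite cost, so both minima exist.

Finally, given a tight point, apply Lemma 1 with $x_1\sim\mathcal N(0,\Sigma_1)$ and $g_t=e_{t-1}-e_t$, where $e_T=0$. The result is a Gaussian design with $F=f$. ∎

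### 3.2. Exactness for noise-free outputs

A point that is not tight gives the controller more information than a Kalman filter supplies. We now store that information in the fine structure of the initial measure.

**Theorem 1 (Global solution).** *Suppose that $N=0$, $C\ne0$ and*

$$\mathcal W=\sum_{j=0}^{T-2}A^jBB^\top(A^j)^\top\succ0.$$

*Then $F^*=F^R$. The Gaussian reduction holds if and only if (R) has a tight minimizer.*

*Proof.* Take a minimizer of (R), and let $g_t,u_t,x_T$ be as in Lemma 1.

*Step 1: separating the extra information.* By (3), the range of $D_t$ lies in $\mathcal K_t$. Hence $g_t\in\mathcal K_{t-1}$, and $a_t=V_t^\top g_t$ has covariance $V_t^\top D_{t-1}V_t\succ0$. Gaussian regression gives

$$g_t=M_ta_t+b_t,\qquad V_t^\top M_t=I,\qquad b_t\in\mathcal K_t,$$

with $b=(b_t)_t$ independent of $a=(a_t)_t\in\mathbb R^d$. Note that $\bar h(a)=\Psi$.

*Step 2: encoding it.* Since $C\neq0$, the vector $a_1$ has at least one coordinate. Apply the distribution function of that coordinate to obtain a uniform variable $\upsilon$. Choose a Borel map $\Theta$ sending the uniform law on $[0,1)$ to the law of $b$. With braces denoting the fractional part, define

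$$b^n=\Theta(\{n\upsilon\}),\qquad g_t^n=M_ta_t+b_t^n,\qquad x_1^n=\sum_tg_t^n.$$

Each $b^n$ has the law of $b$. Fejér's lemma states that

$$\int_0^1\phi(s)\psi(\{ns\})\,ds\to\int_0^1\phi\int_0^1\psi$$

for bounded measurable $\phi,\psi$. It follows that $(a,b^n)\to(a,b)$ in law. Second moments converge too, because both marginals are fixed.

We have

$$V_t^\top x_1^n=a_t+V_t^\top\sum_{j<t}g_j^n,$$

and the last sum depends only on $a_1,\dots,a_{t-1}$. The map $a\mapsto x_1^n$ is therefore a triangular bijection preserving Lebesgue measure, so $\bar h(x_1^n)=\Psi$. Moreover, $z_1,\dots,z_t$ determine $a_1,\dots,a_t$, and hence $g_1^n,\dots,g_t^n$. The controls of Lemma 1 are thus admissible when evaluated at $g^n$. Their terminal state $x_T^n$ converges to $x_T$ in law.

*Step 3: erasing it at the terminal time.* Let $\omega_0\sim\mathcal N(0,I_d)$ be a fresh seed, and add

$$\sqrt\varepsilon\,(A^{T-1-t}B)^\top\mathcal W^{-1}\omega_0$$

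to the control at time $t$. This adds $\sqrt\varepsilon\,\omega_0$ to the terminal state and $\varepsilon\operatorname{tr}\mathcal W^{-1}$ to the energy. Now

$$h(x_T^n+\sqrt\varepsilon\,\omega_0)=I(x_T^n;\,x_T^n+\sqrt\varepsilon\,\omega_0)+h(\sqrt\varepsilon\,\omega_0).$$

Mutual information is lower semicontinuous under weak convergence. Hence

$$\liminf_n\bar h(x_T^n+\sqrt\varepsilon\,\omega_0)\ge\log\det(\Sigma_T+\varepsilon I).$$

By (2), these designs satisfy $\limsup_nF\le F^R+O(\varepsilon)$. Letting $\varepsilon\downarrow0$ gives $F^*=F^R$. The last assertion follows from Proposition 1. ∎

> **Algorithm 1 (UDC with noise-free outputs).**
>
> 1. Solve (R).
> 2. If the solution is tight, return its Gaussian design, which is optimal.
> 3. Otherwise return the design above with $\varepsilon$ small and then $n$ large. Its cost can be made arbitrarily close to the infimum.
> 4. Set the mass by (1).

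## 4. Gaussian reduction for noisy outputs

### 4.1. The test

Let $N\succ0$. Fix an optimal Gaussian design, with endpoint laws $G_1=\mathcal N(0,E_0)$ and $G_T=\mathcal N(0,\Sigma_\star)$. We consider two hypotheses.

- **(H1)** $d=1$ and $\Sigma_\beta\le A^{2(T-1)}\Sigma_\alpha$.
- **(H2)** $\Sigma_\star\succeq2\Sigma_\beta$.

The first says that the target is no wider than the free evolution of $\alpha$.

Both imply $\Sigma_\star\succeq\Sigma_\beta$. To check this under (H1), put $q=A^{2(T-1)}$ and suppose $\Sigma_\star<\Sigma_\beta$. If $qE_0>\Sigma_\star$, scaling the controls down brings the terminal variance into $(\Sigma_\star,\Sigma_\beta)$ and lowers $F$. Otherwise $E_0<\Sigma_\beta/q\le\Sigma_\alpha$, and zero control with initial variance $\Sigma_\beta/q$ lowers $F$. Both cases contradict optimality.

Assume henceforth that $\Sigma_\star\succeq\Sigma_\beta$. Starting from $P_T=\Sigma_\beta^{-1}-\Sigma_\star^{-1}\succeq0$, define

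$$
\begin{gathered}
H_t=rI+B^\top P_{t+1}B,\qquad K_t=-H_t^{-1}B^\top P_{t+1}A,\\
P_t=A^\top P_{t+1}A-K_t^\top H_tK_t\succeq0.
\end{gathered}
$$

Every trajectory satisfies the completion-of-squares identity

$$r\sum_t\|u_t\|^2+\|x_T\|_{P_T}^2=\|x_1\|_{P_1}^2+\sum_t\|u_t-K_tx_t\|_{H_t}^2.\tag{5}$$

Let $E_t=\mathcal R_t(E_{t-1})\succ0$ for $1\le t<T$. In this section $e_t$ denotes the error of the Kalman filter built for $G_1$, whatever the actual law of $x_1$:

$$e_t=x_1-E_t\sum_{j\le t}C_j^\top N^{-1}z_j=E_tE_0^{-1}x_1-E_t\sum_{j\le t}C_j^\top N^{-1}w_j.\tag{6}$$

Finally, set

$$\Lambda_0=P_1,\qquad\Lambda_t=(K_tA^{t-1})^\top H_tK_tA^{t-1},\qquad\Gamma_\tau=E_\tau-\sum_{t=\tau}^{T-1}E_t\Lambda_tE_t.$$

**Theorem 2 (Exact test).** *Under (H1) or (H2), the following are equivalent.*

- *(a) $F^*=F^G$.*
- *(b) Every minimizer of (R) is tight.*
- *(c) $\Gamma_\tau\succeq0$ for $\tau=1,\dots,T-1$.*

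*If they fail, a design whose initial law is a mixture of two Gaussians has $F<F^G$. The implications (c)⇒(b)⇒(a) need only $\Sigma_\star\succeq\Sigma_\beta$.*

One tight minimizer already implies (a). Under either hypothesis, a single solution of (R) therefore decides the question. We need two lemmas.

**Lemma 2.** *The optimal Gaussian design satisfies*

$$u_t-K_tx_t=-K_tA^{t-1}e_t,\qquad\Gamma_0=E_0\Sigma_\alpha^{-1}E_0.\tag{7}$$

*For any square-integrable $x_1$ independent of the noises, and any square-integrable controls, admissible or not,*

$$F-F^G=2\,\mathrm{KL}(\mu_1\|G_1)+2\,\mathrm{KL}(\mu_T\|G_T)+\sum_{t=1}^{T-1}\mathbb E\big[\|u_t-K_tx_t\|^2_{H_t}-\|e_t\|^2_{\Lambda_t}\big].\tag{8}$$

*Proof.* Change the reference laws to $G_1,G_T$ and use (5). Up to a constant, $F$ equals

$$2\,\mathrm{KL}(\mu_1\|G_1)+2\,\mathrm{KL}(\mu_T\|G_T)+\mathbb E\,x_1^\top(\Sigma_\alpha^{-1}+P_1-E_0^{-1})x_1+\sum_t\mathbb E\|u_t-K_tx_t\|^2_{H_t}.$$

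Along smooth Gaussian perturbations of the fixed design, both divergences are of second order.

Write $u_t-K_tx_t=\delta_t-K_tA^{t-1}e_t$, where $\delta_t$ is known to the controller. The last sum is $\sum_t\big(\mathbb E\|\delta_t\|^2_{H_t}+\operatorname{tr}\Lambda_tE_t\big)$. Replacing $\delta_t$ by $(1-\varepsilon)\delta_t$ shows that optimality forces $\delta_t=0$.

Next perturb $E_0$ in a symmetric direction $X$, keeping the gains $K_t$ and using the matching filter. The derivative of $E_t$ is $E_tE_0^{-1}XE_0^{-1}E_t$. Stationarity gives

$$\Sigma_\alpha^{-1}+P_1-E_0^{-1}=-\sum_{t\ge1}E_0^{-1}E_t\Lambda_tE_tE_0^{-1},$$

which is the formula for $\Gamma_0$. Together with (6), it gives (8) up to a constant. Both sides vanish at the fixed design. ∎

**Lemma 3.** *Let $\ell>0$, $\Sigma\succ0$ and $\eta=\mathrm e^{-R^2\ell/2}$. For $\nu=(1-\eta)\mathcal N(0,\Sigma)+\eta\,\mathcal N(Rm,\Sigma)$, as $R\to\infty$,*

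$$2\,\mathrm{KL}(\nu\|\mathcal N(0,\Sigma))\le\eta R^2\big(\|m\|^2_{\Sigma^{-1}}-\ell\big)_++O(\eta R).$$

*Proof.* Let $Z$ be the likelihood ratio of the second component to the first, and put $q=\|m\|^2_{\Sigma^{-1}}$. Under the first component, $\log(1-\eta+\eta Z)$ has nonpositive mean by Jensen's inequality. It is also at most $\log2+(\log\eta Z)_+$. Under the second component, $\log\eta Z\sim\mathcal N(R^2(q-\ell)/2,\,R^2q)$, which gives the bound. ∎

### 4.2. Proof of Theorem 2

Proposition 1 gives (b)⇒(a).

**(c)⇒(b).** For a feasible point with $f<\infty$, put $Q_t=E_t^{-1}(E_t-D_t)E_t^{-1}$. Bound $\mathcal R_t(D_{t-1})$ using the Kalman gain $J$ for $E_{t-1}$, which satisfies $I-JC_t=E_tE_{t-1}^{-1}$. This gives

$$D_t-E_t\preceq E_tE_{t-1}^{-1}(D_{t-1}-E_{t-1})E_{t-1}^{-1}E_t,$$

that is, $Q_t\succeq Q_{t-1}$. The trace form of (5) and the block inequality in (3) give

$$r\sum_t\operatorname{tr}Y_t+\operatorname{tr}(P_T\Sigma_T)\ge\sum_{t=0}^{T-1}\operatorname{tr}(\Lambda_tD_t),$$

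with equality at the fixed Gaussian design.

Now bound each $-\log\det$ in $f$ by its tangent at that design. With $E_T=0$, we obtain $f-F^G\ge\Delta$, where

$$\Delta=\operatorname{tr}\big(\Sigma_\alpha^{-1}(D_0-E_0)\big)+\sum_{t=0}^{T-1}\operatorname{tr}\big(\Lambda_t(D_t-E_t)\big)+\sum_{t=0}^{T-1}\operatorname{tr}\big((E_t-E_{t+1})Q_t\big).\tag{9}$$

By (7) and summation by parts,

$$\Delta=\sum_{\tau=1}^{T-1}\operatorname{tr}\big(\Gamma_\tau(Q_\tau-Q_{\tau-1})\big)\ge0.$$

At a minimizer $f\le F^G$, so $\Delta=0$ and every tangent bound is an equality. Hence $D_{T-1}=E_{T-1}$, and the last sum in (9) vanishes. Since $Q_t\preceq Q_{T-1}=0$, we have $D_t\succeq E_t$. The remaining terms of (9) are then nonnegative, which forces $D_0=E_0$. Thus every $Q_t$ vanishes and the point is tight.

**(a)⇒(c).** Suppose $\xi^\top\Gamma_\tau\xi<0$ for some $\tau\ge1$. We add a small, distant cluster that the controller can recognize at time $\tau$. Put

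$$\ell_\tau=\xi^\top(E_0-E_\tau)\xi,\qquad\vartheta=\sum_{t=0}^{\tau-1}\|E_t\xi\|_{\Lambda_t}^2\ge0.$$

By (7), $\ell_\tau-\vartheta=\xi^\top(\Gamma_0-\Gamma_\tau)\xi>0$.

*Step 1: the trajectory of the cluster.* Define

$$m_1=E_0\xi,\qquad v_t=K_t\big(m_t-\mathbf 1_{t<\tau}A^{t-1}E_t\xi\big),\qquad m_{t+1}=Am_t+Bv_t.$$

We claim that

$$\|m_T\|^2_{\Sigma_\star^{-1}}\le\vartheta.\tag{10}$$

Under (H2), $P_T\succeq\Sigma_\star^{-1}$, and (5) gives $\|m_T\|^2_{P_T}\le\vartheta$.

Under (H1), use the identity

$$A^\top P_{t+1}x_{t+1}=P_tx_t-K_t^\top H_t(u_t-K_tx_t).$$

Put $p=A^{T-1}P_T$. For the Gaussian design and for the cluster, respectively, the identity gives

$$p\,x_T=\sum_{t=0}^{T-1}\Lambda_te_t,\qquad p\,m_T=\sum_{t=0}^{\tau-1}\Lambda_tE_t\xi.$$

Since $\Gamma_\tau<0$ and $E_t$ is nonincreasing, $\sum_{t\ge\tau}\Lambda_tE_t>1$. Also $\mathbb E[e_se_t]=E_{\max(s,t)}$. Therefore

$$p^2\Sigma_\star\ge\Big(\sum_{s<\tau}\Lambda_s\Big)\Big(\sum_{t\ge\tau}\Lambda_tE_t\Big)\ge\sum_{s<\tau}\Lambda_s.$$

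Cauchy–Schwarz gives $p^2m_T^2\le\vartheta\sum_{s<\tau}\Lambda_s$. Finally $p\ne0$, since otherwise all $\Lambda_t$ vanish. This proves (10).

*Step 2: a controller that is told the cluster label.* Choose $\ell\in(\vartheta,\ell_\tau)$ with $\ell_\tau-\ell<-\xi^\top\Gamma_\tau\xi$, and put $\eta=\mathrm e^{-R^2\ell/2}$. Let

$$x_1=x_1^0+\chi Rm_1,$$

where $\chi$ is an independent Bernoulli$(\eta)$ variable and the superscript $0$ refers to the fixed Gaussian design. By (6), $e_t=e_t^0+\chi RE_t\xi$. Use the control

$$u_t=K_t\Big(x_t-A^{t-1}\big(e_t-\mathbf 1_{t\ge\tau}\,\chi RE_t\xi\big)\Big).\tag{11}$$

Then $x_T=x_T^0+\chi Rm_T$. By Lemma 3 and (10), the two divergence terms in (8) total at most $\eta R^2(\xi^\top E_0\xi-\ell)+O(\eta R)$. The sum in (8) equals $-\eta R^2\sum_{t\ge\tau}\|E_t\xi\|^2_{\Lambda_t}$. Hence

$$F-F^G\le\eta R^2\big(\xi^\top\Gamma_\tau\xi+\ell_\tau-\ell\big)+O(\eta R),\tag{12}$$

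and the leading coefficient is negative.

*Step 3: detecting the label.* Apart from $\chi$, the control (11) is computable from the outputs. So is the statistic $\xi^\top(x_1-e_\tau)$, whose conditional law is $\mathcal N(\chi R\ell_\tau,\ell_\tau)$. Choose $\rho\in(0,1)$ with $\rho^2\ell_\tau>\ell$. Let $\hat\chi$ indicate that the statistic exceeds $\rho R\ell_\tau$. For some $\delta>0$,

$$p_{\rm err}:=\mathbb P(\hat\chi\ne\chi)\le\mathrm e^{-R^2\rho^2\ell_\tau/2}+\eta\,\mathrm e^{-R^2(1-\rho)^2\ell_\tau/2}\le2\eta^{1+\delta}.$$

Replacing $\chi$ by $\hat\chi$ in (11) gives an admissible design. Each control and state changes by $(\hat\chi-\chi)R$ times a fixed vector. By Hölder's inequality, second moments change by $O(R^2p_{\rm err}^{1-1/q})$ for every finite $q>1$. For large $q$ this is $o(\eta)$.

Conditionally on $\hat\chi-\chi$, the two terminal states differ by a translation. Their entropies therefore differ by at most the Shannon entropy of $\hat\chi-\chi$, which is also $o(\eta)$. By (2), the bound (12) persists. Thus $F<F^G$ for large $R$. ∎

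## 5. The price of Gaussian designs

The improvement just constructed can be tiny. We now determine when it becomes substantial. Take $d=1$, $T=2$ and $A=B=C=1$. This is scalar UOT in which each displacement is chosen from a noisy reading of the position.

Fix $\alpha,\gamma$ and $\kappa>0$, and let $N\downarrow0$ with $\Sigma_\beta=N/\kappa$. Put $F_0=\log(1+r\Sigma_\alpha)$. Let $\Phi(z)=z-1-\log z$ for $z\ge1$, and $\Phi(z)=0$ otherwise.

**Theorem 3 (Two thresholds).** *We have $F^G\to F_0+\Phi(\kappa)$. Moreover:*

- *(i) For all sufficiently small $N$, $F^*=F^G$ if and only if $\kappa\le2$.*
- *(ii) $F^G-F^*\to0$ if and only if $\kappa\le1+\mathrm e$.*
- *(iii) For $\kappa\ge3$, every limit point of $F^*-F_0$ lies between $\log\kappa-1$ and $\log\kappa+\log\log\kappa+O(1)$.*

By (1), the limiting Gaussian mass is of order $\kappa^{1/4}\mathrm e^{-\kappa/4}$ for large $\kappa$. The optimal mass is $\kappa^{-1/4+o(1)}$.

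We use three facts about a real square-integrable $X$ and an independent $W\sim\mathcal N(0,1)$. Let $j(t)$ be the Fisher information of $X+\sqrt tW$.

- De Bruijn's identity states that $\frac{d}{dt}h(X+\sqrt tW)=j(t)/2$ [GSV05].
- The minimum mean-square error satisfies $\operatorname{mmse}(X\mid X+W)=1-j(1)$ [GSV05].
- The function $j$ is decreasing and log-convex [LNW21].

The last fact also follows from [CG15]. If $v$ is the log-density of $X+\sqrt tW$ and $\varrho=v'''+2v'v''+(v')^3/3$, then [CG15, Theorem 1] gives $j''\ge\mathbb E\varrho^2$. Integration by parts gives $j'=\mathbb E[v'\varrho]$, so $(j')^2\le jj''$.

*Proof of Theorem 3.* Let $G_0=\mathcal N(0,s_0)$ with $s_0^{-1}=\Sigma_\alpha^{-1}+r$. Write $y=x_1+\sqrt NW$ and $m=\operatorname{mmse}(x_1\mid y)/N\le1$.

Along designs with bounded $F$, we have $\mathbb Ex_1^2=O(1)$ and $Nm\le\mathbb Ex_2^2=O(N)$. Hence $\mathbb Eu^2=\mathbb Ex_1^2+o(1)$, and

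$$
\begin{aligned}
F&=F_0+2\,\mathrm{KL}(\mu_1\|G_0)+2\,\mathrm{KL}(\mu_2\|\bar\beta)+o(1)\\
&\ge F_0+2\,\mathrm{KL}(\mu_1\|G_0)+\Phi(\kappa m)-o(1).
\end{aligned}\tag{13}
$$

The initial variance also stays away from zero, so $m\to1$ for Gaussian designs. Conversely, take $\mu_1=G_0$ and $u=-y+\omega$, with $\omega\sim\mathcal N(0,(\Sigma_\beta-N)_+)$. Its cost tends to $F_0+\Phi(\kappa)$, which proves the first assertion.

**(i)** For small $N$, (H1) holds. Write $s=E_0$, $E=E_1$, $P=P_2$ and $\theta=r/(r+P)$. By Theorem 2, the reduction fails exactly when $P^2E/(r+P)>1$.

We have $E/N\to1$ and $\Sigma_\star\ge E$, so $NP\ge\kappa-1-o(1)$. The reduction therefore fails for small $N$ if $\kappa>2$.

Conversely, suppose it fails. Then $PE>1$. Also $\Gamma_0>\Gamma_1$ gives $s-E>\theta Ps^2$, so $\theta<E/s$. Hence

$$\Sigma_\star=E+\theta^2(s-E)\le E+E^2/s\le\frac{E}{1-E/s}=N.$$

It follows that $1<PE\le P\Sigma_\star=\Sigma_\star/\Sigma_\beta-1\le\kappa-1$.

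**(ii), lower bound.** The divergence of the law of $x_1+\sqrt{MN}\,W$ from $G_0$ is nonnegative. This gives

$$2\,\mathrm{KL}(\mu_1\|G_0)\ge2h(x_1+\sqrt{MN}\,W)-2h(x_1)-MN/s_0.\tag{14}$$

Apply the three facts to $X=x_1/\sqrt N$. With $\lambda=-j'(1)/j(1)\ge0$, the entropy difference in (14) is at least

$$\int_0^Mj(t)\,dt\ge(1-m)\int_0^M\mathrm e^{\lambda(1-t)}dt\ge(1-m)\,\mathrm e\,\big(1-\mathrm e^{-(M-1)/\mathrm e}\big)$$

for $M\ge1$. In the last step, use $\mathrm e^\lambda/\lambda\ge\mathrm e$ if $\lambda\ge1/\mathrm e$, and integrate only over $[1,M]$ otherwise. Taking $M=N^{-1/2}$ yields

$$2\,\mathrm{KL}(\mu_1\|G_0)\ge\mathrm e(1-m)-o(1).$$

By convexity, $\Phi(\kappa m)\ge\Phi(\kappa)-(\kappa-1)_+(1-m)$. For $\kappa\le1+\mathrm e$, (13) now gives $F^*\ge F^G-o(1)$.

**(ii), construction.** Let $\kappa>1+\mathrm e$ and $b=\mathrm e^{-1/2}$. For small $\varepsilon>0$, take

$$\mu_1(dx)\propto\big(1+\varepsilon\cos(x/\sqrt N)\big)G_0(dx),\qquad u=-y+\varepsilon b\sqrt N\sin(y/\sqrt N).$$

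The density of the phase $\phi=x_1/\sqrt N\bmod2\pi$ converges uniformly to $(1+\varepsilon\cos\phi)/2\pi$. Hence $2\,\mathrm{KL}(\mu_1\|G_0)\to\varepsilon^2/2+O(\varepsilon^4)$.

Put $\zeta=-x_2/\sqrt N=W-\varepsilon b\sin(\phi+W)$. Gaussian integration by parts gives $\mathbb E[W\sin(\phi+W)]=b\,\mathbb E\cos\phi\to b\varepsilon/2$. Therefore

$$\mathbb E\zeta^2\to1-\frac{\varepsilon^2}{2\mathrm e}.$$

Given $\phi$, a change of variables shows that the density of $\zeta$ relative to $\mathcal N(0,1)$ is

$$1+\varepsilon b\big(\cos(\phi+z)-z\sin(\phi+z)\big)+O(\varepsilon^2\mathrm e^{|z|}).$$

The first-order term averages to zero over a uniform phase. The unconditional density ratio is thus $1+O\big((\varepsilon^2+o(1))\mathrm e^{|z|}\big)$. Bounding KL by the chi-square divergence gives $\mathrm{KL}(\operatorname{law}\zeta\|\mathcal N(0,1))=O(\varepsilon^4)+o(1)$. Since

$$2\,\mathrm{KL}(\mu_2\|\bar\beta)=2\,\mathrm{KL}(\operatorname{law}\zeta\|\mathcal N(0,1))+(\kappa-1)\mathbb E\zeta^2-\log\kappa,$$

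(13) yields

$$\limsup_{N\downarrow0}(F^*-F^G)\le\frac{\varepsilon^2}{2}\Big(1-\frac{\kappa-1}{\mathrm e}\Big)+O(\varepsilon^4)<0.$$

**(iii)** We have $2h(y)-2h(x_1)=2h(\sqrt NW)-2h(x_1\mid y)\ge-\log m$. Use (14) with $M=1$, then (13) and the inequality $\Phi(z)-\log z\ge-1$. This proves the lower bound.

For the upper bound, put $M=1+4\sqrt{\log\kappa}$. Draw $X^0\sim G_0$, and let $k$ be the integer nearest to $X^0/(M\sqrt N)$. With $\zeta$ independent and uniform on $[-\frac12,\frac12]$, set

$$x_1=\sqrt N\,(Mk+\zeta/\sqrt\kappa),\qquad u=-\sqrt NM\hat k,$$

where $\hat k$ is the integer nearest to $y/(M\sqrt N)$. Conditioning on $k$ gives $h(X^0)-h(x_1)\le\log(M\sqrt\kappa)$. Thus $2\,\mathrm{KL}(\mu_1\|G_0)\le\log(\kappa M^2)+o(1)$.

The variable $x_2/\sqrt{\Sigma_\beta}=\zeta+\sqrt\kappa M(k-\hat k)$ has density at most $1$, so its entropy is nonnegative. With $W'=W+\zeta/\sqrt\kappa$, we have

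$$M|k-\hat k|\le2|W'|\,\mathbf 1_{|W'|\ge M/2}.$$

By Cauchy–Schwarz, $\mathbb Ex_2^2/\Sigma_\beta=O(1+\kappa\,\mathrm e^{-(M-1)^2/16})=O(1)$. The terminal divergence is therefore bounded by an absolute constant, and (13) completes the proof. ∎

## 6. Examples

### 6.1. A hidden coordinate

Take $d=2$, $T=2$, $A=B=I$, $C=[1\ \ 0]$ and $N=0$. Let $\Sigma_\alpha,\Sigma_\beta$ be diagonal, with second entries $1/a$ and $1/b$.

**Proposition 2.** *If $\gamma a(a-b)\le2(a+b)$, a Gaussian design is optimal. Otherwise Problem 1 has no minimizer, and $F^*<F^G$.*

*Proof.* Average a feasible point of (R) with its reflection in the second coordinate. This makes all matrices diagonal and does not increase $f$. It strictly decreases $f$ unless $\Sigma_2$ was already diagonal.

The diagonal problem splits by coordinates. Let $\delta$ be the error variance of the hidden coordinate, and let $\delta+v$ and $\delta+w$ be its endpoint variances. Its contribution is the minimum over $\delta>0$ and $v,w\ge0$ of

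$$r(\sqrt v-\sqrt w)^2+a(\delta+v)+b(\delta+w)-\log\delta-\log(\delta+w).\tag{15}$$

The point is tight exactly when $v=0$. At $v=w=0$, the best $\delta$ is $2/(a+b)$. By convexity, this choice is optimal exactly when

$$r(\sqrt v-\sqrt w)^2+av+\tfrac12(b-a)w\ge0\quad\text{for all }v,w\ge0.$$

That is equivalent to $r(a+b)\ge a(a-b)$, which proves the first assertion.

Otherwise every minimizer of (15) has $v,w>0$, because $-2r\sqrt{vw}$ has infinite slope when exactly one of them vanishes. Suppose a design attains $F^*=F^R$. Its moments minimize (R) and $f=F$, so the terminal state is Gaussian with independent coordinates.

Write $\hat x=\mathbb E[x_1\mid y]=(y,\psi(y))$. For given variances, minimal energy forces each coordinate of $\hat x+u$ to be a positive multiple of the same coordinate of $\hat x$. Thus $x_2=(k_1y,\ k_2\psi(y)+e)$, with $k_1,k_2>0$ and $\mathbb E[e\mid y]=0$. Independence forces $\psi=0$, contradicting $v>0$. Since $F^G$ is attained, $F^*<F^G$. ∎

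For $\Sigma_\alpha=I$ and $\Sigma_\beta=2I$, both the Gaussian reduction and existence fail exactly when $\gamma>6$.

**Remark 1.** For a scalar plant with $T=2$, $A=B=1$ and $C=0$, the control is independent of $x_1$, so $F^*=F^G$. Its relaxation is again (15), which has no tight minimizer when $\gamma a(a-b)>2(a+b)$. Thus Theorem 1 needs $C\neq0$, and the equivalence of (a) and (b) in Theorem 2 cannot hold without some hypothesis.

### 6.2. Estimation over a KL ball

The same arguments determine the range of validity of the scalar lower bound in [FDZP18, §§2–3]. The upper bound of that paper is unaffected.

**Proposition 3.** *Let $0<s<\sigma^2$, and observe $X\sim\mu$ in independent Gaussian noise of variance $N>0$. The law $\mathcal N(0,s)$ minimizes the minimum mean-square error subject to*

$$\mathrm{KL}(\mu\|\mathcal N(0,\sigma^2))\le\mathrm{KL}(\mathcal N(0,s)\|\mathcal N(0,\sigma^2))$$

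*if and only if $\sigma^2\le s+N$.*

*Proof.* A feasible $\mu$ has variance $v\ge s$. If its error is $\delta$, then (4) gives

$$2\,\mathrm{KL}(\mu\|\mathcal N(0,\sigma^2))\ge v/\sigma^2-1+\log\sigma^2-\log(1+v/N)-\log\delta.$$

When $\sigma^2\le s+N$, the right side is nondecreasing in $v\ge s$. Feasibility then forces $\delta\ge sN/(s+N)$.

Otherwise choose $\ell$ with $1/\sigma^2<\ell<1/(s+N)$. Put $\eta=\mathrm e^{-R^2\ell/2}$ and

$$\mu=(1-\eta)\mathcal N(0,s-\eta)+\eta\,\mathcal N(R,s-\eta).$$

By Lemma 3, twice its divergence from $\mathcal N(0,\sigma^2)$ exceeds that of $\mathcal N(0,s)$ by at most $\eta R^2(\sigma^{-2}-\ell)+O(\eta R)$. So $\mu$ is feasible for large $R$. Detect the component as in Step 3 of §4.2 and apply its linear estimator. The error is

$$\frac{(s-\eta)N}{s-\eta+N}+o(\eta)<\frac{sN}{s+N}.\qquad∎$$

## 7. Conclusion

Under output feedback, the initial measure in UDC also carries information to the controller. With noise-free outputs and a controllable plant, the problem remains exactly solvable by convex optimization even where Gaussian designs fail. With noisy outputs, the same program decides Gaussian optimality under (H1) or (H2).

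Two questions remain open. Outside (H1) and (H2), we have only a sufficient test in the noisy case, namely tightness of a minimizer of (R). We also do not know the higher-dimensional analogue of $1+\mathrm e$. Our proof uses log-convexity of Fisher information, which fails in every dimension above one [ZFGW26].
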